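\documentclass[authoryear,11pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\RS}{\operatorname{RS}}
\newcommand{\erf}{\operatorname{erf}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{frontmatter}
\title{Universality of Randomized Signatures in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The randomized signature of a path is the solution of a controlled differential equation whose vector fields are untrained random neural layers. Akyildirim, Gambara, Teichmann and Zhou stated that, for a single draw of the weights, linear combinations of solutions with different initial values approximate every continuous functional on a compact set of time-augmented paths. Their argument needs a faithfulness property that is now known to fail, and the statement has since been treated as a conjecture. We prove it for the error function, the Gaussian and other activations with Gaussian tails, in every reservoir dimension $k\ge d+5$, where $d$ is the number of input channels. We also prove it in every dimension $k\geq1$ for an explicit bounded entire activation, and for arbitrarily small perturbations of $\tanh$. In these cases one fixed reservoir recovers the signature at all orders, as a uniform limit of linear readouts. Finally, if the weights are resampled instead of the initial value, then dimension eight suffices for every $d$ and every bounded non-constant analytic activation.
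\end{abstract}

\begin{keyword}
Signature \sep Randomized Signature \sep Reservoir Computing \sep Universal approximation \sep Controlled differential equations
\end{keyword}
\end{frontmatter}

\section{Introduction}

Learning from time series usually begins with a choice of features, that is, of numbers computed from a path on which a simple model is then trained. A family of features is universal if linear regression on it can approximate any continuous functional of the path. The standard example is the signature of rough path theory (\cite{Lyons2007}, \cite{FV2010}), whose size grows exponentially with the truncation order. Randomized signatures (\cite{CGGOT2021}, \cite{CGGOT2022}) replace it by the state of a $k$-dimensional recurrent system, the reservoir, whose weights are drawn at random and never trained.

Most guarantees for such systems let the dimension grow with the required accuracy. This is so for the Johnson--Lindenstrauss arguments in the two papers just cited, for the infinite-width limits of \cite{MLS2023}, and for the random linear equations of \cite{MOWSL2024}. It is also so for the discrete-time universality theorems of \cite{BGW2024}. In the recent theorem of \cite{AOR2026} on continuous-time recurrent networks, the network is chosen according to the target.

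\citet[Section~2.2]{AGTZ2022} made a much stronger assertion. Fix $k$, take a bounded entire activation, draw the weights once from an absolutely continuous law, and vary only the initial value. Then the resulting features should be universal. The proposed proof is that random vector fields represent the tensor algebra faithfully, so that the Taylor expansion of the solution can be solved for the signature.

The work closest to ours is \cite{GMT2025}. These authors point out that iterated vector fields in a fixed dimension always satisfy linear relations, so that faithfulness fails, and they refer to the assertion as a conjecture. They then recover the signature up to order $m$ in dimension $k\ge m-1$, for vector fields of depth two with exponential activation. Their paths need not contain a time component. For the original depth-one model, however, their sufficient condition does not hold, and in any fixed dimension their method reaches only finitely many orders. We know of no proof of density in a fixed dimension.

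\medskip

This paper makes three contributions, all for the original model with time-augmented paths. First, we prove the assertion for activations with Gaussian tails whenever $k\ge d+5$ (Theorem~\ref{thm:gauss}). This covers the standard entire sigmoid $\erf$ and the Gaussian $e^{-x^2}$. Second, we prove it for all $k\ge1$ and all $d$ when the activation has a suitable almost periodic part (Theorem~\ref{thm:ap}). An example is $\sum_n2^{-n}\sin(e^{-n}x)$. In both theorems the conclusion is stronger than the one originally stated: one coordinate of the reservoir suffices, the initial values can be an i.i.d.\ sequence, and the set of paths need only be bounded in variation and compact in the uniform norm. Third, for every bounded non-constant analytic activation, including $\tanh$, independent reservoirs of dimension eight started at zero are universal (Theorem~\ref{thm:copies}).

We never invert the Taylor expansion. We consider instead a signed measure on paths that annihilates all features. Sending the initial value to infinity shows that the same measure annihilates the solutions of many other equations, and some of these are explicit enough to force it to vanish.

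\medskip

Section~\ref{sec:methods} contains the definitions and the criteria for a measure to vanish. Section~\ref{sec:results} states and proves the three theorems, and Section~\ref{sec:conclusion} lists what remains open.

\section{Methodology}\label{sec:methods}

\subsection{Paths and Signatures}

Fix $d\ge1$. For $T>0$, let $\mathcal X_T$ be the set of continuous paths $X=(X^0,\dots,X^d):[0,T]\to\RR^{d+1}$ of bounded variation with $X_0=0$ and $X^0_t=t$.

\begin{definition}[Admissible set]
A set $K\subset\mathcal X_T$ is \emph{admissible} if it is compact in the uniform norm and bounded in total variation.
\end{definition}

A set that is compact in the variation norm is admissible, and the two norms induce the same topology on it. Lipschitz balls are admissible as well. Throughout, $K$ is admissible and $\mu$ is a finite signed Borel measure on $K$. We write $\langle\mu,F\rangle=\int F\,d\mu$, and say that $\mu$ \emph{annihilates} $F$ if this number is zero. The letter $C$ denotes constants that do not depend on $X\in K$.

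For locally Lipschitz vector fields $V=(V_0,\dots,V_d)$ on $\RR^n$, consider
\begin{equation}\label{eq:cde}
dZ_t=\sum_{i=0}^dV_i(Z_t)\,dX^i_t
\end{equation}
with a fixed initial value. We call this equation \emph{tame} if its solution exists on $[0,T]$ and is bounded uniformly in $X\in K$. Bounded vector fields give tame equations. We need the following standard facts; see \citet[Chapters~3 and~4]{FV2010} for background.

\begin{lemma}\label{lem:ode}
Suppose that \eqref{eq:cde} is tame.
\begin{enumerate}
\item[(a)] The map $X\mapsto Z$ is continuous on $K$ for the uniform norms.
\item[(b)] If locally Lipschitz fields $V^\eps$ converge to $V$ locally uniformly as $\eps\to0$, then their equations are tame for small $\eps$, and $Z^\eps\to Z$ uniformly on $[0,T]\times K$.
\item[(c)] If $V(z,p)$ is jointly real analytic in $z$ and a parameter $p\in\RR^m$, and the equation is tame for every $p$, then $p\mapsto\langle\mu,Z_T\rangle$ is real analytic. For holomorphic fields and complex parameters this map is holomorphic, as long as the solutions stay in a fixed compact subset of the domain of the fields.
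\end{enumerate}
\end{lemma}

\begin{proof}
For (a), write $Z-\tilde Z=\int(V(Z)-V(\tilde Z))\,dX+\int V(\tilde Z)\,d(X-\tilde X)$. Integration by parts bounds the last term by $C\|X-\tilde X\|_\infty$, and Gronwall's inequality applies. Part (b) is Gronwall's inequality up to the first time at which $|Z^\eps-Z|=1$. In the holomorphic case of (c), the variational equation is complex linear, so $Z_T$ is holomorphic in $p$. It is uniformly bounded, and we may integrate against $\mu$. In the real case, extend $V$ holomorphically to a neighbourhood of $B\times\{p_0\}$, where $B$ is a large closed real ball. As in (b), all solutions stay in a compact part of this neighbourhood for complex $p$ near $p_0$.
\end{proof}

The \emph{signature} of $X$ is the family of iterated integrals $\int_{0<t_1<\dots<t_n<T}dX^{i_1}_{t_1}\cdots dX^{i_n}_{t_n}$. Each of them is a component of the solution of a tame linear equation, and so belongs to $C(K)$.

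\subsection{Randomized Signatures}

From now on $\sigma:\RR\to\RR$ is bounded and real analytic, and acts on vectors componentwise. The weights are $A=(A_0,\dots,A_d)$ and $b=(b_0,\dots,b_d)$, with $A_i\in\RR^{k\times k}$ and $b_i\in\RR^k$.

\begin{definition}[Randomized signature]
The \emph{randomized signature} $\RS(X;y)$ is the solution of
\begin{equation}\label{eq:rs}
d\RS_t=\sum_{i=0}^d\sigma(A_i\RS_t+b_i)\,dX^i_t,\qquad \RS_0=y\in\RR^k.
\end{equation}
The reservoir $(\sigma,A,b)$ is \emph{universal} if, for every $T>0$ and every admissible $K\subset\mathcal X_T$, the first coordinates $X\mapsto\RS^1_T(X;y)$, $y\in\RR^k$, span a dense subspace of $C(K)$.
\end{definition}

As in \cite{Cybenko1989}, we argue by duality. By the Hahn--Banach and Riesz theorems, universality means that for every $K$ the only measure satisfying
\begin{equation}\label{eq:annih}
\langle\mu,\RS_T^1(\,\cdot\,;y)\rangle=0\qquad\text{for all }y\in\RR^k
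\end{equation}
is $\mu=0$.

\begin{proposition}\label{prop:conseq}
Let $(\sigma,A,b)$ be universal, and let $y_1,y_2,\dots$ be i.i.d.\ with an absolutely continuous law on $\RR^k$. Almost surely, the following hold for all admissible $K$.
\begin{enumerate}
\item[(a)] Every element of $C(K)$, and in particular every signature coordinate of any order, is a uniform limit of linear combinations of the $\RS^1_T(\,\cdot\,;y_n)$.
\item[(b)] A probability measure on $K$ is determined by the expectations of these features.
\end{enumerate}
\end{proposition}

\begin{proof}
Almost surely the sequence is dense in the support of its law, which has positive Lebesgue measure. The left side of \eqref{eq:annih} is real analytic in $y$, by Lemma~\ref{lem:ode}(c) applied to $\RS-y$. The zero set of a non-zero real analytic function on $\RR^k$ is closed and Lebesgue null (\cite{Mityagin2015}). So a measure that annihilates all $\RS^1_T(\,\cdot\,;y_n)$ satisfies \eqref{eq:annih} and is zero. This gives both claims.
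\end{proof}

It is convenient to treat the $D=k(d+1)$ neurons separately. For $\alpha=(i,j)$, with $0\le i\le d$ and $1\le j\le k$, let $a_\alpha$ be the $j$-th row of $A_i$ and $b_\alpha$ the $j$-th entry of $b_i$. Put $X^\alpha=X^i$, and let $e_\alpha=e_j$ be the $j$-th unit vector. The first entry of $a_\alpha$ is $a_{\alpha,1}$. For a family $f=(f_\alpha)$ of bounded locally Lipschitz functions on $\RR$, define
\begin{equation}\label{eq:F}
F(f)=\langle\mu,Z^1_T\rangle,\qquad\text{where}\quad dZ=\sum_\alpha f_\alpha(a_\alpha\cdot Z)\,e_\alpha\,dX^\alpha,\quad Z_0=0.
\end{equation}
For $f_\alpha=\sigma(a_\alpha\cdot y+b_\alpha+\cdot\,)$ we have $\RS=y+Z$, with $Z$ bounded independently of $y$. Letting the first coordinate of $y$ tend to infinity, we see that \eqref{eq:annih} implies
\begin{equation}\label{eq:annih2}
\mu(K)=0\qquad\text{and}\qquad F\big((\sigma(a_\alpha\cdot y+b_\alpha+\cdot\,))_\alpha\big)=0\quad\text{for all }y\in\RR^k.
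\end{equation}

\subsection{Criteria for a measure to vanish}

For $g:[0,T]\to\RR^d$ we abbreviate $\int g\cdot dX=\sum_{i=1}^d\int_0^Tg_i(t)\,dX^i_t$.

\begin{lemma}\label{lem:sw}
If $\mu$ annihilates $(\int g\cdot dX)^n$ for all smooth $g$ and all $n\ge0$, then $\mu=0$.
\end{lemma}

\begin{proof}
Integration by parts shows that these functions are continuous on $K$. By polarization their span is an algebra. It contains the constants and separates points, so it is dense by the Stone--Weierstrass theorem.
\end{proof}

The next lemma shows that the $d$ channels can be sent through a single scalar signal. By the \emph{monomials} of a process $W$ we mean the products $W_{t_1}\cdots W_{t_n}$, with $n\ge0$ and $t_1,\dots,t_n\in[0,T]$.

\begin{lemma}\label{lem:demod}
Let $\varphi_1,\dots,\varphi_d$ be smooth complex functions on the unit circle that are linearly independent over $\CC$, and put
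\[
W^\Omega_t=\sum_{i=1}^d\int_0^t\varphi_i(e^{\ii\Omega s})\,dX^i_s .
\]
If $\mu$ annihilates the monomials of $W^\Omega$ for every $\Omega\in\RR$, then $\mu=0$.
\end{lemma}

\begin{proof}
By Riemann sums and dominated convergence, $\mu$ annihilates $(\int_0^Tp\,dW^\Omega)^n$ for every continuous $p:[0,T]\to\CC$. By linear independence there are smooth $\psi_1,\dots,\psi_d$ such that each $\chi_{ij}=\varphi_i\psi_j-\delta_{ij}$ has mean zero on the circle. Given a smooth $g$, take $p(t)=\sum_jg_j(t)\psi_j(e^{\ii\Omega t})$. Then
\[
\int_0^Tp\,dW^\Omega=\int g\cdot dX+r_\Omega(X),\qquad r_\Omega(X)=\sum_{i,j=1}^d\int_0^T\chi_{ij}(e^{\ii\Omega t})\,g_j(t)\,dX^i_t .
\]
All terms are bounded uniformly in $\Omega$ and $X$, so
\begin{equation}\label{eq:rem}
\Big|\Big\langle\mu,\Big(\int g\cdot dX\Big)^n\Big\rangle\Big|\le C\int|r_\Omega|\,d|\mu|\qquad\text{for all }\Omega .
\end{equation}
Wiener's lemma says that $\frac1{2\Lambda}\int_{-\Lambda}^\Lambda|\hat m(\Omega)|^2\,d\Omega\to0$ as $\Lambda\to\infty$, for every finite atomless measure $m$ on $\RR$ (\citealp[Chapter~VI]{Katznelson2004}). The measures $g_j\,dX^i$ are atomless, and each $\chi_{ij}$ is a uniform limit of trigonometric polynomials without constant term. Hence $\frac1{2\Lambda}\int_{-\Lambda}^\Lambda|r_\Omega(X)|\,d\Omega\to0$ for each $X$. Averaging \eqref{eq:rem} over $\Omega$ and using dominated convergence, we find that its left side is zero. Lemma~\ref{lem:sw} applies.
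\end{proof}

The last criterion extracts all monomials of a process from a family with only seven parameters. It samples the process with an approximate Dirac comb and separates the samples by rationally independent frequencies. This device is borrowed from the universal formulae of \cite{Boshernitzan1986}.

\begin{lemma}\label{lem:comb}
Let $Y:K\to C([0,T],\RR)$ be continuous, and put
\begin{equation}\label{eq:I}
h_t=\int_0^t\big(c+\omega_1e^{\nu_1s}+\omega_2e^{\nu_2s}\big)\,ds+\xi Y_t,\qquad I=\int_0^Te^{h_t}\,dt .
\end{equation}
Suppose that $\mu(K)=0$, and that $\mu$ annihilates $\log(1+\lambda I)$ for all $\lambda\ge0$ and all $(c,\omega_1,\nu_1,\omega_2,\nu_2,\xi)$ in a non-empty open subset of $\RR^6$. Then $\mu$ annihilates the monomials of $Y$.
\end{lemma}

\begin{proof}
Expanding in $\lambda$ gives $\langle\mu,I^n\rangle=0$ for all $n$. This expression is entire in the six parameters, so it vanishes on $\CC^6$. After renaming $\omega_1,\omega_2$ and dropping a constant factor, $\mu$ annihilates all powers of
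\begin{equation}\label{eq:I2}
\int_0^T\exp\big(ct+\omega_1e^{\nu_1t}\big)\exp\big(\omega_2e^{\nu_2t}+\xi Y_t\big)\,dt
\end{equation}
for all complex parameters with $\nu_1\nu_2\ne0$.

Fix $N\ge1$. Let $t_j=(j-\frac12)T/N$ for $1\le j\le N$, and $\vartheta(t)=2\pi Nt/T-\pi$. For $m\in\NN$, the function
\[
P_m(t)=\frac{m!}{m^m}\exp\big(me^{\ii\vartheta(t)}-\ii m\vartheta(t)\big)
\]
is a constant multiple of the first factor in \eqref{eq:I2}, for suitable $c,\omega_1,\nu_1$. The exponential series shows that $P_m$ has mean one on each period $[(j-1)T/N,jT/N]$. By Stirling's formula, $|P_m|\le C\sqrt m\,e^{-m(1-\cos\vartheta)}$. So the $P_m$ are bounded in $L^1$, and they tend to zero uniformly outside any neighbourhood of the points $t_j$. Therefore $\frac NT\int_0^TP_mg\,dt\to\sum_jg(t_j)$ for every continuous $g$.

Take $\nu_2=N/T$ and put $x_j=e^{\nu_2t_j}=e^{j-1/2}$. Dominated convergence gives
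\[
0=\Big\langle\mu,\Big(\sum_{j=1}^Ne^{\omega_2x_j+\xi Y_{t_j}}\Big)^n\Big\rangle
=\sum_{n_1+\dots+n_N=n}\frac{n!}{n_1!\cdots n_N!}\;e^{\omega_2\sum_jn_jx_j}\,\big\langle\mu,e^{\xi\sum_jn_jY_{t_j}}\big\rangle
\]
for all $\omega_2$. Since $e$ is transcendental, the exponents $\sum_jn_jx_j$ are distinct, and so every term vanishes. Hence $\mu$ annihilates all products of factors $(e^{\xi Y_{t_j}}-1)/\xi$. Let $\xi\to0$, and then $N\to\infty$.
\end{proof}

\section{Universality Results}\label{sec:results}

We apply these criteria first to a single reservoir, for two classes of activations, and then to independent reservoirs with a general activation.

\subsection{Activations with Gaussian tails}

\begin{definition}[Gaussian tails]\label{def:tails}
A bounded real analytic function $\sigma$ has \emph{Gaussian tails} if there are $\kappa>0$ and $x_0,\ell_+,\ell_-\in\RR$ such that
\[
\sigma(\pm x)=\ell_\pm+e^{-\kappa x^2}\psi_\pm(x)\qquad\text{for }x>x_0,
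\]
where
\begin{enumerate}
\item[(i)] $\psi_\pm$ are holomorphic on $\{\re x>x_0\}$ and satisfy $|\psi_\pm(x)|\le Ce^{C|x|}$ there;
\item[(ii)] $\psi_+(x)\ne0$ for large real $x$, and $\psi_+'(x)/\psi_+(x)=o(x)$ as $x\to+\infty$;
\item[(iii)] either $\ell_+\ne\ell_-$ or $\ell_+=\ell_-=0$.
\end{enumerate}
\end{definition}

Every function $P(x)e^{-x^2}$, with $P$ a non-zero real polynomial, has Gaussian tails. So does $\erf$, because
\[
1-\erf(x)=e^{-x^2}\frac2{\sqrt\pi}\int_0^\infty e^{-2xs-s^2}\,ds .
\]
Indeed, the integral is bounded for $\re x\ge0$, and for real $x\ge0$ it is positive with bounded logarithmic derivative. These activations are bounded and entire, as required in \cite{AGTZ2022}.

\begin{theorem}\label{thm:gauss}
Let $\sigma$ have Gaussian tails and let $k\ge d+5$. Then $(\sigma,A,b)$ is universal for Lebesgue-almost every $A$ and every $b$. In particular, it is almost surely universal if the weights are drawn from any absolutely continuous law.
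\end{theorem}

\begin{proof}
Consider the sets of neurons
\[
\mathcal L=\{(0,4),(0,5)\}\cup\{(i,2):1\le i\le d\},\qquad\mathcal N=\{(0,1),(0,2),(0,3)\}\cup\mathcal L .
\]
Write $\gamma=(\gamma_1,\dots,\gamma_k)$ for the row $a_{(0,1)}$, and put $v=\gamma_3e_2-\gamma_2e_3$, so that $\gamma\cdot v=0$. We assume:
\begin{enumerate}
\item[(G1)] the $D$ numbers $a_{\alpha,1}^2$ are rationally independent;
\item[(G2)] the $d+5$ rows $a_\alpha$, $\alpha\in\mathcal N$, are linearly independent;
\item[(G3)] $\gamma_1\cdots\gamma_5\ne0$, and $a_\alpha\cdot v\ne0$ for all $\alpha\in\mathcal L$.
\end{enumerate}
Since $k\ge d+5$, these conditions fail only on a countable union of proper algebraic sets. Let $\mu$ satisfy \eqref{eq:annih}, and hence \eqref{eq:annih2}. We show that $\mu=0$.

\medskip\noindent\emph{Step 1: the gain of each neuron can be chosen freely.}
For $p,q\in\RR^D$ define
\[
G(y,p,q)=F\big((p_\alpha+q_\alpha\sigma(a_\alpha\cdot y+b_\alpha+\cdot\,))_\alpha\big).
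\]
This function is real analytic, and $G(\cdot,0,1)\equiv0$. Let $\ell_\alpha$ and $\ell'_\alpha$ be the limits of $\sigma(Ra_{\alpha,1})$ as $R\to+\infty$ and as $R\to-\infty$. With products taken componentwise, we claim that
\begin{equation}\label{eq:free}
G(\cdot,p,q)\equiv0\quad\Longrightarrow\quad G\big(\cdot,\;p+(1-\lambda)q\ell,\;\lambda q\big)\equiv0\quad\text{for all }\lambda\in\RR^D .
\end{equation}

Fix $y$ and consider the initial values $y+Re_1$. Put $\eta_\alpha=|a_{\alpha,1}|>0$, let $s_\alpha$ be the sign of $a_{\alpha,1}$, and abbreviate $u=s_\alpha(a_\alpha\cdot y+b_\alpha+x)$. For bounded $x$ and large $R$,
\[
q_\alpha\big[\sigma(a_\alpha\cdot(y+Re_1)+b_\alpha+x)-\ell_\alpha\big]=e^{-\kappa\eta_\alpha^2R^2}g_\alpha(R,x),
\]
where
\[
g_\alpha(R,x)=q_\alpha\,e^{-2\kappa\eta_\alpha Ru-\kappa u^2}\,\psi_{s_\alpha}(\eta_\alpha R+u).
\]
We replace the Gaussian prefactors by independent variables $\eps\in\CC^D$ and consider
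\begin{equation}\label{eq:eps}
dZ=\sum_\alpha\big[p_\alpha+q_\alpha\ell_\alpha+\eps_\alpha g_\alpha(R,a_\alpha\cdot Z)\big]e_\alpha\,dX^\alpha,\qquad Z_0=0 .
\end{equation}
For $\eps=0$ the solutions are bounded by a constant $B$. By Definition~\ref{def:tails}(i), there is $R_0>0$ such that each $g_\alpha(R,a_\alpha\cdot z)$ is holomorphic and bounded by $Ce^{C|R|}$ for $\re R>R_0$ and $z\in\CC^k$ with $|z|<B+2$. Since $K$ is bounded in variation, there is $\delta>0$ such that the solutions of \eqref{eq:eps} stay in $\{|z|\le B+1\}$ whenever
\[
\re R>R_0,\qquad\max_\alpha|\eps_\alpha|<\delta e^{-C|R|}.
\]
On this open set, $H(R,\eps)=\langle\mu,Z_T^1\rangle$ is bounded and holomorphic. By Cauchy's estimates,
\begin{equation}\label{eq:cauchy}
H(R,\eps)=\sum_{m\in\NN_0^D}H_m(R)\,\eps^m,\qquad|H_m(R)|\le C'\big(\delta^{-1}e^{C|R|}\big)^{|m|},
\end{equation}
where each $H_m$ is holomorphic on $\{\re R>R_0\}$. At the real points of the open set,
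\begin{equation}\label{eq:HG}
H(R,\eps)=G\big(y+Re_1,\;p+(1-\lambda)q\ell,\;\lambda q\big),\qquad\text{where }\eps_\alpha=\lambda_\alpha e^{-\kappa\eta_\alpha^2R^2}.
\end{equation}
For large real $R$ the choice $\lambda=(1,\dots,1)$ is allowed, and the hypothesis of \eqref{eq:free} gives
\[
\sum_mH_m(R)\,e^{-E_mR^2}=0,\qquad E_m=\kappa\sum_\alpha m_\alpha\eta_\alpha^2 .
\]
By (G1) the numbers $E_m$ are distinct, and they grow at least linearly in $|m|$.

Suppose that not all $H_m$ vanish identically. Among those that do not, let $H_n$ have the smallest exponent $E_n$. There is $\delta_0>0$ such that $E_m-E_n\ge\delta_0|m|$ whenever $E_m>E_n$. By \eqref{eq:cauchy},
\[
|H_n(R)|\le C'\sum_{|m|\ge1}\big(\delta^{-1}e^{CR-\delta_0R^2}\big)^{|m|}=O\big(e^{-\delta_0R^2/2}\big)\qquad(R\to+\infty).
\]
This decay is too fast for a function of exponential type. To see this, note that $\re w^{2/3}\ge\frac12|w|^{2/3}$ for $\re w\ge0$. So for large $M$ the function
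\[
\Phi(w)=H_n(R_0+1+w^{2/3})\,e^{-Mw^{2/3}}
\]
is bounded and continuous on the closed right half-plane, and holomorphic inside. For every $N>0$, the function $\Phi(w)e^{Nw}$ is bounded on the positive real axis and on the imaginary axis. The Phragm\'en--Lindel\"of theorem, applied first to the two quadrants and then to the half-plane, gives $|\Phi(w)e^{Nw}|\le\sup|\Phi|$. Letting $N\to\infty$ yields $\Phi\equiv0$, a contradiction.

Hence $H\equiv0$. The right side of \eqref{eq:HG} is real analytic in $(R,\lambda)\in\RR\times\RR^D$ and vanishes on a non-empty open set, so it vanishes everywhere. Taking $R=0$ proves \eqref{eq:free}. Using $-e_1$ instead of $e_1$ proves the same implication with $\ell'$ in place of $\ell$.

We now deduce that
\begin{equation}\label{eq:gains}
G(y,-\ell_+q,q)=0\qquad\text{for all }y\in\RR^k,\ q\in\RR^D .
\end{equation}
If $\ell_+=\ell_-=0$, this is \eqref{eq:free} applied to $(p,q)=(0,1)$. Otherwise $\ell_\alpha\ne\ell'_\alpha$ for all $\alpha$. Starting from $(0,1)$, apply \eqref{eq:free} with $(\ell,\lambda)$ and then with $(\ell',\lambda')$. This shows that $G(\cdot,p,q)\equiv0$ for
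\[
q=\lambda\lambda',\qquad p=\ell+\lambda(\ell'-\ell)-q\ell' .
\]
Such pairs are dense in $\RR^D\times\RR^D$, so $G\equiv0$.

\medskip\noindent\emph{Step 2: passage to exponential neurons.}
Let $\rho_\alpha\ge0$ and $\lambda_\alpha\in\RR$ for $\alpha\in\mathcal N$. We claim that if the equation
\begin{equation}\label{eq:exp}
dU=\sum_{\alpha\in\mathcal N}\lambda_\alpha\exp(\rho_\alpha\,a_\alpha\cdot U)\,e_\alpha\,dX^\alpha,\qquad U_0=0,
\end{equation}
is tame, then $\mu$ annihilates $U^1_T$.

Put $\tau=\sigma-\ell_+$ and $x_\alpha=\rho_\alpha R/(2\kappa)+\sqrt R$. By Definition~\ref{def:tails}(ii), $\tau'(x)/\tau(x)=-2\kappa x+o(x)$ as $x\to+\infty$. Hence, locally uniformly in $x$,
\[
\frac{\tau(x_\alpha-x/R)}{\tau(x_\alpha)}\longrightarrow e^{\rho_\alpha x}\qquad(R\to\infty).
\]
By (G2) there is $y$ with $a_\alpha\cdot y+b_\alpha=x_\alpha$ for all $\alpha\in\mathcal N$. In \eqref{eq:gains}, take $q_\alpha=-\lambda_\alpha/(R\,\tau(x_\alpha))$ for $\alpha\in\mathcal N$, and $q_\alpha=0$ otherwise. If $Z$ is the corresponding solution, then $U^R=-RZ$ solves
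\[
dU^R=\sum_{\alpha\in\mathcal N}\lambda_\alpha\frac{\tau(x_\alpha-a_\alpha\cdot U^R/R)}{\tau(x_\alpha)}\,e_\alpha\,dX^\alpha ,
\]
and $\mu$ annihilates the first coordinate of $U^R_T$. The claim follows from Lemma~\ref{lem:ode}(b).

\medskip\noindent\emph{Step 3: a solvable limit.}
Fix $\lambda\ge0$ and $c\in\RR$, and fix $r_\alpha>0$ and $\xi_\alpha\in\RR$ for $\alpha\in\mathcal L$. For $\eps>0$, choose the parameters of \eqref{eq:exp} as follows:
\begin{align*}
&\rho_{(0,1)}=1, &&\lambda_{(0,1)}=-\lambda/\gamma_1,\\
&\rho_{(0,2)}=\rho_{(0,3)}=0, &&\lambda_{(0,2)}e_2+\lambda_{(0,3)}e_3=v/\eps+(c/\gamma_2)e_2,\\
&\rho_\alpha=\eps r_\alpha, &&\lambda_\alpha=\xi_\alpha/(\gamma\cdot e_\alpha)\qquad(\alpha\in\mathcal L).
\end{align*}
Put $\nu_\alpha=r_\alpha\,a_\alpha\cdot v$. By (G3), each $\nu_\alpha$ ranges over an open half-line. Since $\gamma\cdot v=0$, the process $\tilde U_t=U_t-tv/\eps$ satisfies
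\[
d\tilde U=\frac c{\gamma_2}e_2\,dt+\sum_{\alpha\in\mathcal L}\frac{\xi_\alpha}{\gamma\cdot e_\alpha}\exp\big(\nu_\alpha t+\eps r_\alpha\,a_\alpha\cdot\tilde U\big)e_\alpha\,dX^\alpha-\frac\lambda{\gamma_1}\exp(\gamma\cdot\tilde U)\,e_1\,dt,
\]
and $\tilde U^1=U^1$. This equation also makes sense for $\eps=0$, and then it is triangular. The coordinates with $j\ge2$ are plain integrals, with
\[
h_t:=\sum_{j\ge2}\gamma_j\tilde U^j_t=ct+\sum_{\alpha\in\mathcal L}\xi_\alpha\int_0^te^{\nu_\alpha s}\,dX^\alpha_s .
\]
The function $w=\gamma_1\tilde U^1$ solves $w'=-\lambda e^{h+w}$, so that
\[
\gamma_1\tilde U^1_t=-\log\Big(1+\lambda\int_0^te^{h_s}\,ds\Big).
\]
In particular the limit equation is tame. By Lemma~\ref{lem:ode}(b), with $t$ as an extra coordinate, \eqref{eq:exp} is tame for small $\eps>0$. Applying Step~2 and letting $\eps\to0$, we find that $\mu$ annihilates $\log(1+\lambda\int_0^Te^{h_t}dt)$.

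Take $\xi_{(1,2)}=\dots=\xi_{(d,2)}=\xi$. The neurons $(0,4)$ and $(0,5)$ are driven by time, so $h$ has the form \eqref{eq:I} with
\[
Y_t=\sum_{j=1}^d\int_0^t\exp(\nu_{(j,2)}s)\,dX^j_s .
\]
By Lemma~\ref{lem:comb}, $\mu$ annihilates the monomials of $Y$. Their integrals are entire functions of $(\nu_{(1,2)},\dots,\nu_{(d,2)})$ that vanish on an open subset of $\RR^d$. They therefore also vanish for $\nu_{(j,2)}=\ii j\Omega$. Lemma~\ref{lem:demod} with $\varphi_j(u)=u^j$ gives $\mu=0$.
\end{proof}

\begin{remark}
The theorem is consistent with the obstruction in \cite{GMT2025}. A relation between iterated vector fields is a relation between Taylor coefficients of the features. It prevents one from solving for the signature order by order, but it does not provide a measure that annihilates the features. Some condition on $\sigma$ is needed, however: for constant $\sigma$ the features span a finite-dimensional space.
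\end{remark}

\begin{remark}
Step~1 turns an asymptotic expansion into exact identities by the Phragm\'en--Lindel\"of theorem. Arguments of this kind are familiar from the theory of limit cycles (\cite{Ilyashenko1991}).
\end{remark}

\subsection{Activations with an almost periodic part}

The model itself imposes no lower bound on the dimension. For the following activations even a scalar reservoir is universal, whatever the number of channels.

\begin{theorem}\label{thm:ap}
Let
\[
\sigma(x)=\sigma_0(x)+\sum_{n=1}^\infty c_n\sin(\omega_nx),
\]
where $\sigma_0$ is real analytic with finite limits at $\pm\infty$, the $c_n$ are non-zero and absolutely summable, and the $\omega_n$ are bounded and rationally independent. Then, for all $k\ge1$ and $d\ge1$, the reservoir $(\sigma,A,b)$ is universal for Lebesgue-almost every $A$ and every $b$.
\end{theorem}

\begin{proof}
Assume that the numbers $\omega_na_{\alpha,1}$, over all $n$ and $\alpha$, are rationally independent. As the $\omega_n$ are rationally independent, this excludes only countably many hyperplanes. Let $\mu$ satisfy \eqref{eq:annih2}.

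\medskip\noindent\emph{Step 1: the phases can be chosen freely.}
Let $\ell_\alpha=\lim_{R\to\infty}\sigma_0(Ra_{\alpha,1})$. For any real array $\phi=(\phi_{\alpha,n})$, define the bounded entire functions
\[
f^\phi_\alpha(x)=\ell_\alpha+\sum_nc_n\sin(\omega_nx+\phi_{\alpha,n}).
\]
By Kronecker's theorem there are $R_m\ge m$ such that $\omega_n(R_ma_{\alpha,1}+b_\alpha)$ is within $1/m$ of $\phi_{\alpha,n}$ modulo $2\pi$, for all $\alpha$ and all $n\le m$. Then $\sigma(R_ma_{\alpha,1}+b_\alpha+\cdot\,)\to f_\alpha^\phi$ locally uniformly. By \eqref{eq:annih2} with $y=R_me_1$ and Lemma~\ref{lem:ode}(b), we get $F(f^\phi)=0$ for every $\phi$.

\medskip\noindent\emph{Step 2: the activation of each neuron can be chosen freely.}
Let $f=f^\phi$, where $\phi_{\alpha,n}=0$ for even $n$ and $\phi_{\alpha,n}=-\pi/2$ for odd $n$. Let $\mathcal T$ be the space of families $g=(g_\alpha)$ of real trigonometric polynomials with arbitrary real frequencies. By Lemma~\ref{lem:ode}(c), $g\mapsto F(f+g)$ is real analytic on every finite-dimensional subspace of $\mathcal T$. Let $\Lambda_r$ be its $r$-th derivative at $0$, an $r$-linear form on $\mathcal T$. We show that $\Lambda_r=0$ for all $r\ge1$.

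Fix neurons $\alpha_1,\dots,\alpha_r$, not necessarily distinct, and functions $\chi_1,\dots,\chi_r\in\{\cos,\sin\}$. For $\theta\in\RR$, let $g^{j,\theta}\in\mathcal T$ have the entry $\chi_j(\theta\,\cdot\,)$ at $\alpha_j$ and zero elsewhere. The function
\[
J(\theta_1,\dots,\theta_r)=\Lambda_r(g^{1,\theta_1},\dots,g^{r,\theta_r})=\partial_{s_1}\cdots\partial_{s_r}F\Big(f+\sum_js_jg^{j,\theta_j}\Big)\Big|_{s=0}
\]
is real analytic on $\RR^r$, again by Lemma~\ref{lem:ode}(c). Let $n_1,\dots,n_r$ be distinct, with $n_j$ even if $\chi_j=\cos$ and odd if $\chi_j=\sin$. Differentiate the identity $F(f^\phi)=0$ once in each of the phases $\phi_{\alpha_j,n_j}$. These phases occur in different summands of $f^\phi$, so the chain rule gives
\[
c_{n_1}\cdots c_{n_r}\,J(\omega_{n_1},\dots,\omega_{n_r})=0 .
\]
The frequencies with index of a given parity have an accumulation point in $\RR$, even after finitely many are removed. The identity theorem, applied to one variable at a time, gives $J\equiv0$. By multilinearity, $\Lambda_r=0$.

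Thus, for $g\in\mathcal T$, the real analytic function $s\mapsto F(f+sg)$ has zero Taylor series at $0$, and so $F(f+g)=0$. Every continuous function on $\RR$ is a locally uniform limit of trigonometric polynomials. By Lemma~\ref{lem:ode}(b), $F$ vanishes on all families of bounded Lipschitz functions.

\medskip\noindent\emph{Step 3: scalar equations suffice.}
Let $V_0,\dots,V_d$ be bounded Lipschitz functions on $\RR$. In \eqref{eq:F}, take $f_{(i,1)}(x)=V_i(x/a_{(i,1),1})$, and $f_{(i,j)}=0$ for $j\ge2$. This shows that $\mu$ annihilates $z_T$, where
\[
dz=\sum_{i=0}^dV_i(z)\,dX^i,\qquad z_0=0 .
\]
For $\chi\in C_c^\infty((0,\infty))$ and small $\delta>0$, the map $\Psi=\mathrm{id}+\delta\chi$ is a diffeomorphism of $\RR$ fixing $0$. The process $\Psi(z)$ solves an equation of the same type, with fields $(\Psi'V_i)\circ\Psi^{-1}$. Hence $\mu$ also annihilates $\chi(z_T)$.

Now take $V_0=1$ and $V_i=\eps g_i$ with $g_i\in C^\infty_c(\RR)$. Then $|z_t-t|\le C\eps$, so $z_T\in[T/2,3T/2]$ for small $\eps$. Choosing $\chi$ to agree with a polynomial on this interval, we see that $\mu$ annihilates $((z_T-T)/\eps)^n$ for all $n\geq0$. As $\eps\to0$, we have $(z_T-T)/\eps\to\int g\cdot dX$ uniformly on $K$. Lemma~\ref{lem:sw} gives $\mu=0$.
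\end{proof}

\begin{remark}
The numbers $e^{-n}$ are rationally independent. So the assertion of \cite{AGTZ2022} holds, with no restriction on $k$ or $d$, for the bounded entire function $\sigma_*(x)=\sum_{n\ge1}2^{-n}\sin(e^{-n}x)$. It also holds for $\tanh+\,\eps\sigma_*$, for every $\eps\ne0$.
\end{remark}

\subsection{General analytic activations}

As observed in \cite{AGTZ2022}, running one reservoir from many initial values amounts to running a block-diagonal system from a single initial value. If the blocks are sampled independently, then no condition on the tails of $\sigma$ is needed, and the block size does not depend on $d$. The proof uses rescaled neurons to imitate linear maps and products, a standard device in the approximation theory of networks (see, e.g., \cite{KL2020}).

\begin{theorem}\label{thm:copies}
Let $\sigma$ be bounded, real analytic and non-constant, and let $k\ge8$ and $d\ge1$. Let $(A^{(n)},b^{(n)})$, $n\ge1$, be i.i.d.\ with an absolutely continuous law, and let $\RS^{(n)}$ be the corresponding solutions of \eqref{eq:rs} with $y=0$. Almost surely, for every $T$ and every admissible $K\subset\mathcal X_T$, the first coordinates of the $\RS^{(n)}_T$ span a dense subspace of $C(K)$.
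\end{theorem}

\begin{proof}
We work on the event that the samples are dense in the support of their law. Let $\mu$ annihilate all the features. As in Proposition~\ref{prop:conseq}, analyticity shows that $\mu$ annihilates $\RS^1_T(\,\cdot\,;0)$ for all weights $(A,b)$. Taking $A=0$, it annihilates $\sum_{i=0}^d\sigma(b_{(i,1)})X^i_T$ for all $b$. Varying $b_{(0,1)}$ gives $\mu(K)=0$.

Since $\sigma$ is not a polynomial, there is $b_*$ with $\sigma'(b_*)\sigma''(b_*)\ne0$. Put
\[
\varphi(x)=\frac{\sigma(b_*+x)-\sigma(b_*)}{\sigma'(b_*)}=x+\zeta x^2+O(x^3),\qquad\zeta\ne0 .
\]
Take $a_{(i,8)}=0$ and $b_{(i,8)}=b_*$ for all $i$. Then $\RS^8_T=\sigma(b_*)\sum_iX^i_T$, which $\mu$ annihilates. By choosing the remaining weights, we can make the variables $z_j=(\RS^j-\RS^8)/\sigma'(b_*)$, $1\le j\le7$, solve
\[
dz_j=\sum_{i=0}^d\varphi(L_{ij}(z))\,dX^i
\]
for any prescribed affine functions $L_{ij}$ on $\RR^7$. The measure $\mu$ annihilates $z_1(T)$. A term is switched off by taking $L_{ij}=0$.

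Fix distinct $\beta_1,\dots,\beta_d>0$ so small that the Taylor series of each $\varphi(\beta_iu)$ converges for $|u|<2$. After rescaling and shifting coordinates, the systems above include the following one, in which $\theta=\eps^{-2}z_1$:
\begin{align*}
d\theta&=\eps^{-2}\varphi(\eps^2Q)\,dt, & du_m&=\eps^{-2}\varphi(\eps^2\nu_mu_m)\,dt\quad(m=1,2,3),\\
dP_\pm&=\varphi\big(\eps(E\pm Q)\big)\,dt, & dW&=\sum_{i=1}^d\varphi(\beta_iu_3)\,dX^i .
\end{align*}
Here the $u_m$ start at $1$, the other four variables start at $0$, and $E$ and $Q$ are the affine functions
\[
E=1+\frac{P_+-P_--2\eps\theta}{4\zeta\eps^2},\qquad Q=c+\omega_1u_1+\omega_2u_2+\xi W-\lambda E,
\]
with real parameters and $\lambda\ge0$. The variables $(\theta,u_1,u_2,u_3,W,E)$ satisfy a closed system, in which
\[
\frac{dE}{dt}=\frac{\varphi(\eps(E+Q))-\varphi(\eps(E-Q))-2\eps^{-1}\varphi(\eps^2Q)}{4\zeta\eps^2}=EQ+O(\eps)
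\]
locally uniformly. As $\eps\to0$, this system converges to $\theta'=Q$, $E'=EQ$, $u_m'=\nu_mu_m$, together with the equation for $W$. In the limit $E=e^\theta$, and therefore
\[
\theta_t=h_t-\log\Big(1+\lambda\int_0^te^{h_s}\,ds\Big),
\]
where $h$ is given by \eqref{eq:I} with
\[
Y_t=\int_0^tW_s\,ds,\qquad W_t=\sum_{i=1}^d\int_0^t\varphi(\beta_ie^{\nu_3s})\,dX^i_s .
\]
The limit system is tame, so $\mu$ annihilates $\theta_T$ by Lemma~\ref{lem:ode}(b). Subtracting the case $\lambda=0$ and applying Lemma~\ref{lem:comb}, we find that $\mu$ annihilates the monomials of $Y$. Difference quotients give those of $W$.

The integrals of the monomials of $W$ extend holomorphically to $\{\re\nu_3<T^{-1}\log2\}$, so they also vanish for $\nu_3=\ii\Omega$. The functions $\varphi(\beta_iu)$ are linearly independent on the unit circle. Indeed, $\varphi$ is not a polynomial, so a relation with coefficients $w_i$ gives $\sum_iw_i\beta_i^n=0$ for infinitely many $n$, which forces $w=0$. Lemma~\ref{lem:demod} gives $\mu=0$.
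\end{proof}

\section{Conclusion}\label{sec:conclusion}

Random vector fields in a fixed dimension do not represent the tensor algebra faithfully, but their flows can still be universal with a linear readout. For the error function and the Gaussian, one random reservoir of dimension $d+5$ serves all time horizons, all admissible sets of paths, all continuous targets and all accuracies. For the activations of Theorem~\ref{thm:ap}, dimension one is enough. Only the readout and the number of initial values depend on the task. By Proposition~\ref{prop:conseq}, the expected features of such a reservoir also distinguish any two laws carried by an admissible set, which is the property needed to tell genuine trajectories from manipulated ones.

Our results do not settle the conjecture for every non-constant activation in every dimension. We do not know whether a single reservoir with activation exactly $\tanh$ or $\sin$ is universal, nor whether the bound $d+5$ can be lowered for $\erf$. The proofs rely on duality and analytic continuation, and they give no bound on the number of initial values or on the size of the readout coefficients. Such bounds would be a natural next step.

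\begin{thebibliography}{99}

\bibitem[Akyildirim et~al.(2022)]{AGTZ2022}
Akyildirim, E., Gambara, M., Teichmann, J., Zhou, S., 2022. Applications of signature methods to market anomaly detection. arXiv:2201.02441.

\bibitem[\'Alvarez-L\'opez et~al.(2026)]{AOR2026}
\'Alvarez-L\'opez, A., Ortega, J.-P., Rossmannek, F., 2026. Echo states, synchronization, and universality for continuous-time recurrent neural networks. arXiv:2612.30242.

\bibitem[Biagini et~al.(2024)]{BGW2024}
Biagini, F., Gonon, L., Walter, N., 2024. Universal randomised signatures for generative time series modelling. arXiv:2406.10214.

\bibitem[Boshernitzan(1986)]{Boshernitzan1986}
Boshernitzan, M., 1986. Universal formulae and universal differential equations. Annals of Mathematics 124, 273--291.

\bibitem[Cuchiero et~al.(2021)]{CGGOT2021}
Cuchiero, C., Gonon, L., Grigoryeva, L., Ortega, J.-P., Teichmann, J., 2021. Expressive power of randomized signature. NeurIPS Workshop on the Symbiosis of Deep Learning and Differential Equations.

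\bibitem[Cuchiero et~al.(2022)]{CGGOT2022}
Cuchiero, C., Gonon, L., Grigoryeva, L., Ortega, J.-P., Teichmann, J., 2022. Discrete-time signatures and randomness in reservoir computing. IEEE Transactions on Neural Networks and Learning Systems 33, 6321--6330.

\bibitem[Cybenko(1989)]{Cybenko1989}
Cybenko, G., 1989. Approximation by superpositions of a sigmoidal function. Mathematics of Control, Signals and Systems 2, 303--314.

\bibitem[Friz and Victoir(2010)]{FV2010}
Friz, P.K., Victoir, N.B., 2010. Multidimensional Stochastic Processes as Rough Paths. Cambridge University Press.

\bibitem[Gl\"uckstad et~al.(2025)]{GMT2025}
Gl\"uckstad, M., Mu\c{c}a Cirone, N., Teichmann, J., 2025. Signature reconstruction from randomized signatures. arXiv:2502.03163.

\bibitem[Ilyashenko(1991)]{Ilyashenko1991}
Ilyashenko, Yu.S., 1991. Finiteness Theorems for Limit Cycles. American Mathematical Society.

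\bibitem[Katznelson(2004)]{Katznelson2004}
Katznelson, Y., 2004. An Introduction to Harmonic Analysis, 3rd ed. Cambridge University Press.

\bibitem[Kidger and Lyons(2020)]{KL2020}
Kidger, P., Lyons, T., 2020. Universal approximation with deep narrow networks. Conference on Learning Theory.

\bibitem[Lyons et~al.(2007)]{Lyons2007}
Lyons, T., Caruana, M., L\'evy, T., 2007. Differential Equations Driven by Rough Paths. Lecture Notes in Mathematics 1908, Springer.

\bibitem[Mityagin(2015)]{Mityagin2015}
Mityagin, B., 2015. The zero set of a real analytic function. arXiv:1512.07276.

\bibitem[Mu\c{c}a Cirone et~al.(2023)]{MLS2023}
Mu\c{c}a Cirone, N., Lemercier, M., Salvi, C., 2023. Neural signature kernels as infinite-width-depth-limits of controlled ResNets. arXiv:2303.17671.

\bibitem[Mu\c{c}a Cirone et~al.(2024)]{MOWSL2024}
Mu\c{c}a Cirone, N., Orvieto, A., Walker, B., Salvi, C., Lyons, T., 2024. Theoretical foundations of deep selective state-space models. Advances in Neural Information Processing Systems 37.

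\end{thebibliography}

\end{document}
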